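# Median Trees with Wide Cuts Shrink at the Optimal Intrinsic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

On $d$-dimensional data, the cells at level $l$ of a balanced partition tree cannot in general have diameter below order $2^{-l/d}$. We show that the unmodified $k$-d tree and PCA tree attain the exponent $1/d$ for every distribution on a $d$-dimensional manifold. So does every tree that splits at the median along a direction capturing a fixed fraction of the cell's spread, or of its standard deviation. For rules based on spread, including the $k$-d tree, the root-mean-square cell diameter is $O(2^{-l/d})$ on smooth manifolds with $d\ge3$. For rules based on variance, typical cells shrink with the same exponent under a covariance dimension assumption alone, down to the noise level. Two examples mark the limits of these results. One of them shows that, in mean square, the PCA tree has a worse worst-case exponent than the $k$-d tree.

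## 1 INTRODUCTION

The accuracy of a tree-based quantizer or regressor is governed by how quickly the data in a cell contracts as one descends the tree. Suppose the data lie in $\mathbb R^D$ but have intrinsic dimension $d$. The best rate one can hope for is a diameter of order $2^{-l/d}$ after $l$ levels. The constant in this exponent matters: replacing $d$ by $Cd$ raises the number of cells needed for a given accuracy to the power $C$.

Known guarantees lose such a factor, and they concern randomized or modified trees. Dasgupta and Freund [DF08] showed that random projection (RP) trees halve the diameter in a number of levels depending only on $d$; see also [DK10]. Vempala [Vem12] treated $k$-d trees after a random rotation. Guha [Guh26] treated random axis-parallel cuts on data in a $d$-dimensional affine subspace, with $O(d^2\log d)$ levels per halving.

Verma, Kpotufe and Dasgupta [VKD09] asked which of the trees in common use are adaptive. For the principal direction (PD, or PCA) tree, augmented with spherical splits that remove outliers, they proved that $O(d^2)$ levels per halving suffice when the cells have covariance dimension $d$. Their bound for axis-parallel trees has $D$ in the exponent, and they left open how such trees respond to low covariance dimension.

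Their experiments suggested that more was true. On a curve, the plot of log-diameter against depth settled to a slope independent of $D$, even for the plain $k$-d tree. Bazzani and Dasgupta [BD26], who prove an ambient-dimensional bound for the round-robin $k$-d tree, still list the behavior of $k$-d trees on intrinsically low-dimensional data as open.

We show that one weak property of the splitting rule forces the optimal slope: the data should not be thin in the direction of the cut.

- **Covariance dimension.** If a cell has covariance dimension $(d,\epsilon)$, then $l$ levels of the plain PD tree typically shrink it by a factor $O(l\sqrt d)\,(2^{-l/d}+\sqrt\epsilon)$ (Theorem 1). Nothing is assumed about outliers or about the descendant cells.
- **Manifolds.** Every median tree whose directions capture a fixed fraction of the variance has slope at least $1/d$ (Theorem 2). If they capture a fixed fraction of the spread, the rate $2^{-l/d}$ holds up to a constant (Theorem 3). The distribution is arbitrary.
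- **The $k$-d tree.** On a $d$-dimensional subspace with $d\ge3$, it achieves $\mathrm{poly}(d)\sqrt D\,2^{-l/d}$ (Corollary 4). Its slope is at least $1/d$ on any set of covering dimension $d$ (Proposition 5). However, on a nearly straight curve it can stall for $D^{\Omega(1)}$ levels before this slope appears (Proposition 6).

We do not try to show that each split makes progress, since a single median split may make almost none. Instead we count the cells that can still be large at level $l$, by tracking the total $d$-dimensional volume of their slightly thickened convex hulls. Potentials of this kind were used in contextual search by Paes Leme and Schneider [LS18] and Liu, Paes Leme and Schneider [LLS21]. There the algorithm chooses each threshold so as to reduce the potential of one convex set. Here the data dictate the thresholds, and we bound the potential summed over a whole level.

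## 2 INTRINSIC DIMENSION

The data are described by a probability measure $\mu$ with compact support $X\subset\mathbb R^D$. It may be an empirical measure. Norms are Euclidean unless marked otherwise, and $\log$ has base 2. We use the following notions from [VKD09].

- **Covariance dimension.** A measure has covariance dimension $(d,\epsilon)$ if the top $d$ eigenvalues of its covariance matrix carry at least a $1-\epsilon$ fraction of the trace.
- **Affine dimension.** $X$ lies in a $d$-dimensional affine subspace, or *$d$-flat*.
- **Manifold dimension.** $X$ lies on a compact connected $d$-dimensional submanifold $M$ without boundary.
- **Covering dimension.** $X$ can be covered by $O(\delta^{-d})$ sets of diameter $\delta$ as $\delta\to0$.

Write $T_p$ for the affine tangent space of $M$ at $p$. If $M$ is $C^1$, then by compactness, for each $\zeta>0$ there is $r_\zeta>0$ such that

$$\operatorname{dist}(x,T_p)\le \zeta\|x-p\|+\|x-p\|^2/r_\zeta\qquad(x,p\in M).\tag{1}$$

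For quantitative statements we take $M$ smooth, scaled to have reach at least 1, and of volume at most $V$. Then for $x,p\in M$ with $\|x-p\|\le1$,

$$\operatorname{dist}(x,T_p)\le\tfrac12\|x-p\|^2,\qquad \sin\big(\tfrac12\angle(T_x,T_p)\big)\le\tfrac12\|x-p\|,\tag{2}$$

by [Fed59, Theorem 4.18] and [BLW19] respectively. Here $\angle$ is the largest principal angle. Moreover, the number of sets of diameter $r$ needed to cover $M$ is bounded in terms of $d,V,r$ [NSW08]. Since $M$ is connected, its diameter is bounded in terms of $d,V$.

## 3 SPATIAL PARTITION TREES

In a *median tree*, each cell $A$ carries a probability measure $\mu_A$, which at the root is $\mu$. The *data of $A$* is the support of $\mu_A$. A rule chooses a unit vector $v$, and the cell is cut at a median $t$ of $v\cdot x$. The children $A',A''$ satisfy

$$\mu_A=\tfrac12\mu_{A'}+\tfrac12\mu_{A''},$$

with the data of $A'$ in $\{v\cdot x\le t\}$ and the data of $A''$ in $\{v\cdot x\ge t\}$. Mass on the hyperplane may be shared in any way that gives equal halves, so the tree can be continued indefinitely. The *range* of the cut is the maximum minus the minimum of $v\cdot x$ over the data of $A$.

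Let $A_0,A_1,\dots$ be the path from the root that picks each child with probability $1/2$. This is the path of a random data point. All probabilities below refer to it.

### 3.1 NOTIONS OF DIAMETER

Let $\Delta(A)$ be the diameter of the data of $A$. Let $m_A$ be the mean of $\mu_A$, and put $\sigma_A^2=\mathbb E_A\|x-m_A\|^2$. The average diameter of [VKD09] is $\Delta_a(A)=\sqrt2\,\sigma_A$. For the level-$l$ partition $\mathbf A_l$,

$$\Delta^2(\mathbf A_l)=\mathbb E\,\Delta^2(A_l),\qquad \Delta_a^2(\mathbf A_l)=\mathbb E\,\Delta_a^2(A_l).$$

The sequence $m_{A_l}$ is a martingale. The sequence $\sigma^2_{A_l}$ is a supermartingale, and it at most doubles at each step.

The benchmark $2^{-l/d}$ comes from a volume argument. Suppose every ball of radius $r$ has mass at most $Kr^d$, as holds for the uniform measure on a manifold. A level-$l$ cell has mass $2^{-l}$, and at least half of this lies within $\Delta_a(A)$ of $m_A$. Hence every such cell has $\Delta_a(A)\ge(2K)^{-1/d}2^{-l/d}$.

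### 3.2 WIDE CUTS

**Definition 1.** *Let $0<c\le1$. The cut of $A$ is* $c$-wide *if its range is at least $c\,\Delta(A)$. It is* $c$-wide on average *if the standard deviation of $v\cdot x$ under $\mu_A$ is at least $c\,\sigma_A$. A tree has either property if all its cuts do.*

The following rules qualify.

- **$k$-d tree** [FBF77]: use the coordinate of largest spread. This is $D^{-1/2}$-wide.
- **Farthest-point tree:** use the direction from any data point of the cell to the data point farthest from it. This is $\frac12$-wide.
- **PD tree:** use the top eigenvector of the covariance matrix. This is always $D^{-1/2}$-wide on average. It is $(2d)^{-1/2}$-wide on average in a cell of covariance dimension $(d,\frac12)$.
- **Maximum-variance $k$-d tree:** use the coordinate of largest variance. This is $D^{-1/2}$-wide on average.

Rules that cycle through the coordinates need not have either property. The RP tree and the 2-means tree also fall outside our statements.

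## 4 THEORETICAL GUARANTEES

### 4.1 COUNTING LARGE CELLS

We begin with a standard fact about convex bodies.

**Lemma 1.** *Let $U$ be a compact convex subset of a $d$-flat, and let $g$ be an affine function that maps $U$ onto an interval of length $w>0$. For any interval $I$ of length $s$,*
$$\operatorname{vol}(U\cap g^{-1}(I))\le (ds/w)\operatorname{vol}(U).$$

*Proof.* Rescale so that $g$ has unit gradient within the flat. Let $S$ be a section of $U$ by a level set of $g$. The cones from $S$ to a minimizer and a maximizer of $g$ lie in $U$ and have total volume $w\operatorname{vol}_{d-1}(S)/d$. So $\operatorname{vol}_{d-1}(S)\le d\operatorname{vol}(U)/w$. Integrate over $I$. □

The next lemma is the main tool. It uses nothing about where the thresholds fall.

**Lemma 2.** *Fix a cell $A$, a $d$-flat $T$, an integer $l\ge1$ and $\delta>0$. Suppose some cells at most $l$ levels below $A$ are marked* live*, and the parent of each live cell other than $A$ is live. Suppose each live cell $B$, with cut direction $v$, has two* witnesses *$y,y'$ in the convex hull of its data such that*

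*(i) $y$ and $y'$ are within $\delta$ of $T$;*

*(ii) $|v\cdot(y-y')|\ge6l\delta$.*

*If all witnesses lie in a ball of radius $r$, then at most $e^d(r/\delta+2)^d$ cells $l$ levels below $A$ are live.*

*Proof.* For live $B$, let $K(B)$ be the convex hull of the witnesses of $B$ and of its live descendants. Put
$$U(B)=\{x\in T:\operatorname{dist}(x,K(B))\le2\delta\}.$$
This set is convex. By (i) it contains a $d$-dimensional ball of radius $\delta$. By (i) and (ii), $v\cdot x$ varies over it by at least $6l\delta-2\delta\ge4l\delta$.

A live child $B'$ has $U(B')\subset U(B)$. If both children are live, then $K(B')$ and $K(B'')$ lie in opposite closed halfspaces of the cut. Thus $U(B')\cap U(B'')$ lies in the slab $|v\cdot x-t|\le2\delta$, and Lemma 1 gives
$$\operatorname{vol}U(B')+\operatorname{vol}U(B'')\le(1+d/l)\operatorname{vol}U(B).$$
After $l$ levels the total volume is at most $e^d\operatorname{vol}U(A)$. Finally, $U(A)$ lies in a $d$-dimensional ball of radius $r+2\delta$. □

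At scales where the data are not flat, a cruder count will do.

**Lemma 3.** *Suppose the data of $A$ are covered by $N$ sets of diameter less than $w/2$. The probability that the random path from $A$ meets at least $k$ cuts of range at least $w$ is at most $(k+1)^N2^{-k}$.*

*Proof.* At such a cut, some data point is at distance at least $w/2$ from the hyperplane. A covering set containing this point lies strictly on one side. The child on the other side therefore meets fewer covering sets than its parent. The path enters that child with probability $1/2$, and it can do so at most $N$ times. So the probability is at most $2^{-k}\sum_{i\le N}\binom ki\le(k+1)^N2^{-k}$. □

### 4.2 SPLITTING RULES BASED ON VARIANCE

The first theorem assumes low covariance dimension in the starting cell only.

**Theorem 1.** *Let $A=A_0$ be a cell of covariance dimension $(d,\epsilon)$, with $\epsilon>0$, in a median tree that is $c$-wide on average. For $l\ge1$ and $0<q<1$, with probability at least $1-q$,*
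$$\Delta_a(A_l)\le\frac{1056\,l}{c\,q^2}\Big(2^{-l/d}+\sqrt\epsilon\Big)\Delta_a(A).$$
*For the PD tree this holds with $c=(2d)^{-1/2}$, with no assumption on the descendants of $A$.*

*Proof.* The case $\sigma_A=0$ is trivial, so scale to $\sigma_A=1$. Let $T$ be the $d$-flat through $m_A$ spanned by the top eigenvectors. Then $\mathbb E_A\operatorname{dist}(x,T)^2\le\epsilon$. Put
$$R=\frac2{\sqrt q},\qquad h=R\sqrt\epsilon,\qquad \rho=\frac{66\,lR^3}{c}\big(2^{-l/d}+\sqrt\epsilon\big),\qquad\delta=\frac{c\rho}{12\,l}.$$
Note that $\delta\ge2h$. We must show that $\sigma_{A_l}\le R\rho$ with probability at least $1-4/R^2$. If $\rho>1$ this follows from Markov's inequality, so assume $\rho\le1$.

Call a cell $B$ at most $l$ levels below $A$ live if it and all its ancestors up to $A$ satisfy
$$\sigma_B\ge\rho,\qquad\|m_B-m_A\|\le R,\qquad\mathbb E_B\operatorname{dist}(x,T)^2\le h^2.\tag{3}$$

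*Witnesses.* Let $B$ be live, with cut direction $v$. Write $Y=x-m_B$, and let $Y^\perp$ be its component orthogonal to $T$. Then $\mathbb E_B\|Y^\perp\|^2\le h^2\le\sigma_B^2/2$. In particular, $B$ has covariance dimension $(d,\frac12)$. We use wideness only at live cells, so this justifies the claim about the PD tree.

Wideness gives
$$\mathbb E_B\Big[\frac{3(v\cdot Y)^2}{c^2}-\|Y\|^2-\sigma_B^2-\frac{\sigma_B^2}{h^2}\|Y^\perp\|^2\Big]\ge0 .$$
Hence some data point $z$ of $B$, with $Y=z-m_B$, satisfies
$$|v\cdot Y|\ge\frac c2\max\Big\{\|Y\|,\ \sigma_B,\ \frac{\sigma_B}{h}\|Y^\perp\|\Big\}.\tag{4}$$
Let $\theta=c\rho/(2|v\cdot Y|)$. By (3) and (4),
$$\theta\le1,\qquad\theta\|Y\|\le\rho,\qquad\theta\|Y^\perp\|\le h.$$
Take $m_B$ and $m_B+\theta Y$ as witnesses. They lie in the convex hull of the data of $B$ and differ along $v$ by $c\rho/2=6l\delta$. Since $\operatorname{dist}(m_B,T)\le h$, both are within $2h\le\delta$ of $T$. Both are within $R+1$ of $m_A$.

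*Counting.* As $R+1+2\delta\le2R$, Lemma 2 gives
$$\mathbb P(A_l\text{ is live})\le2^{-l}\Big(\frac{2eR}{\delta}\Big)^d\le2^{-l}\Big(\frac{66\,lR}{c\rho}\Big)^d\le R^{-2}.$$
By Doob's maximal inequality, the second condition in (3) fails somewhere on the path with probability at most $R^{-2}$. The same holds for the third. Outside these three events, $\sigma_{A_j}<\rho$ for some $j\le l$.

Condition on the path up to the first level with $\sigma_{A_j}<\rho$. The supermartingale property and Markov's inequality bound the probability of $\sigma_{A_l}>R\rho$ by $R^{-2}$. The four failure probabilities add up to at most $q$. □

Applying this over successive blocks of levels bounds the slope. On a manifold a further argument is needed, because a few distant points can spoil the covariance dimension of a cell.

**Theorem 2.** *Consider a median tree that is $c$-wide on average.*

*(a) For every $\eta>0$ there is $\epsilon=\epsilon(d,c,\eta)>0$ with the following property. If all cells from some level on have covariance dimension $(d,\epsilon)$, then almost surely*
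$$\limsup_{l\to\infty}\frac1l\log\Delta_a(A_l)\le-\frac{1-\eta}{d}.$$

*(b) If $X$ lies on a $d$-dimensional $C^1$ manifold, then almost surely this $\limsup$ is at most $-1/d$.*

*Proof.* (a) Assume $\eta<1$. Let $\alpha=\eta/3$ and $q=\alpha/d$. Choose $L$ with $2112L/(cq^2)\le2^{\alpha L/d}$, and put $\epsilon=2^{-2L/d}$.

Divide the path into blocks of $L$ levels. Call a block *good* if it multiplies $\sigma$ by at most $2^{-(1-\alpha)L/d}$. By Theorem 1, each sufficiently deep block is good with conditional probability at least $1-q$. By the strong law for bounded martingale differences, the upper density of bad blocks is almost surely at most $q$. Any stretch of at most $L$ levels multiplies $\sigma$ by at most $2^{L/2}$. So the $\limsup$ is at most
$$-\frac{(1-q)(1-\alpha)}d+\frac q2\le-\frac{1-\eta}d .$$

(b) Keep $q,L,\epsilon$, and call a cut *coarse* if its range is at least $w$, for a $w>0$ chosen below. By Lemma 3, the path almost surely meets finitely many coarse cuts. It therefore suffices to show that each block, with conditional probability at least $1-q$, is good or has a coarse cut at one of its $L+1$ cells. The calculation in (a) then applies, for every $\eta$.

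Let the block start at $A$, with $\sigma=\sigma_A>0$. Choose a data point $p$ of $A$ within $\sigma$ of $m_A$. We repeat the proof of Theorem 1 with $l=L$ and $T=T_p$, multiplying its lengths by $\sigma$. We replace the third condition in (3) by the requirement that the cut of $B$ is not coarse.

For live $B$, the averaging argument without its last term gives a data point $z$ with $|v\cdot Y|\ge\frac c2\max\{\|Y\|,\sigma_B\}$. Define $\theta$ and the witnesses as before, so that $\theta\le1$ and $\theta\|Y\|\le\sigma$. The only thing to check is that the witnesses are within $2h\sigma$ of $T$.

Neither $A$ nor $B$ has a coarse cut, so $\sigma$ and $\|Y\|$ are at most $s=2w/c$. Since $\mu_B\le2^L\mu_A$, we have $\mathbb E_B\|x-p\|^2\le H^2\sigma^2$ with $H^2=2^{L+1}$. In particular $\|z-p\|\le\|Y\|+H\sigma$. Now (1) gives
$$\operatorname{dist}(m_B,T)\le H\sigma\Big(\zeta+\frac{Hs}{r_\zeta}\Big),\qquad
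\theta\operatorname{dist}(z,T)\le(H+1)\sigma\Big(\zeta+\frac{(H+1)s}{r_\zeta}\Big).$$
Choose first $\zeta$ and then $w$ so small that both bounds are at most $h\sigma$. These choices do not depend on $A$. By convexity, the second witness $(1-\theta)m_B+\theta z$ is within $2h\sigma$ of $T$. □

### 4.3 SPLITTING RULES BASED ON SPREAD

For wide trees we can control the maximum data diameter, bound its moments, and remove the factor $l$. The additional idea is to reduce the thickening as the tree grows. The volume recovered in this way pays for the overlap that the cuts create.

**Theorem 3.** *Consider a $c$-wide median tree.*

*(a) If $X$ lies in a $d$-flat with $d\ge3$, then for an absolute constant $C$ and all $l$,*
$$\Delta(\mathbf A_l)\le C\,(d/c)^4\,2^{-l/d}\,\Delta(X).$$

*(b) If $X$ lies on a $d$-dimensional manifold of reach at least 1 and volume at most $V$, then for $0<p<d$ and all $l$,*
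$$\big(\mathbb E\,\Delta(A_l)^p\big)^{1/p}\le C(d,c,p,V)\,2^{-l/d}.$$
*In particular, $\Delta(\mathbf A_l)=O(2^{-l/d})$ when $d\ge3$.*

*Proof.* Steps 1–4 concern the subtree of a cell $A_0$ of diameter $\Delta_0>0$, with levels counted from $A_0$. In case (a), $A_0$ is the root and $T$ is the flat.

In case (b), fix $\nu>1$ with $1-1/\nu>p/d$, and set $r_0=c/(18\nu d)$. Let $A_0$ be any cell with $\Delta_0\le r_0$, and let $T$ be the tangent space at one of its data points.

Let $\pi$ be the orthogonal projection onto $T$, and let $K(A)$ be the projection of the convex hull of the data of $A$. Let $\Phi_\delta(A)$ be the volume of the $\delta$-neighborhood of $K(A)$ in $T$, normalized so that the unit ball has volume 1. Then
$$\delta^d\le\Phi_\delta(A)\le(\Delta(A)+\delta)^d.$$
By Steiner's formula, $\Phi_\delta(A)$ is a polynomial in $\delta$ with nonnegative coefficients. It is therefore convex for $\delta\ge0$.

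*Step 1: one cut.* Let $A$ have diameter $\Delta>0$ and cut $(v,t)$. In case (b), take a data point $a$ of $A$. By (2), the restriction of $\pi$ to $T_a$ has a 2-Lipschitz affine inverse $\psi:T\to T_a$. Each data point $x$ of $A$ is within $\Delta^2/2$ of $T_a$, so $\|\psi(\pi x)-x\|\le\frac32\Delta^2$.

Hence $g=v\cdot\psi$ is a 2-Lipschitz affine function on $T$ that varies over $K(A)$ by at least $c\Delta-3\Delta^2\ge c\Delta/2$. The $\delta$-neighborhoods of $K(A')$ and $K(A'')$ lie in that of $K(A)$, and they overlap only where $|g-t|\le\frac32\Delta^2+2\delta$. Lemma 1 gives, for $\delta\ge0$,
$$\Phi_\delta(A')+\Phi_\delta(A'')\le\Big(1+\frac{6d\Delta}c\Big)\Big(1+\frac{8d\delta}{c\Delta}\Big)\Phi_\delta(A).\tag{5}$$
In case (a), taking $g(x)=v\cdot x$ gives (5) without its first factor.

In case (b), let $G(A)$ be the product of $1+6d\Delta(B)/c$ over the strict ancestors $B$ of $A$ in the subtree. In case (a), let $G=1$. Dividing by $G$ cancels the first factor of (5).

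*Step 2: the total volume stays bounded.* Put
$$\lambda=2^{-1/d},\qquad\rho_j=\lambda^j\Delta_0,\qquad\delta_j=\frac{c\rho_j}{32d^2}.$$
Summing over the cells at level $j$, define
$$a_j=\sum_A\frac{\Phi_0(A)}{G(A)},\qquad b_j=\sum_A\frac{\Phi_{\delta_j}(A)}{G(A)}.$$
By (5) with $\delta=0$, we have $a_j\le\Delta_0^d$. Also $b_0\le2\Delta_0^d$.

If a level-$j$ cell has diameter at least $\rho_j$, then the second factor of (5) at $\delta=\delta_j$ is at most $1+1/(4d)$. The children of the other level-$j$ cells have total $\Phi_{\delta_j}$ at most $2^{j+1}(\rho_j+\delta_j)^d\le4\Delta_0^d$.

Convexity gives $\Phi_{\delta_{j+1}}\le\lambda\Phi_{\delta_j}+(1-\lambda)\Phi_0$. Since $\lambda\le1-1/(2d)$,
$$b_{j+1}\le\lambda\Big[\Big(1+\frac1{4d}\Big)b_j+4\Delta_0^d\Big]+(1-\lambda)\Delta_0^d\le\Big(1-\frac1{4d}\Big)b_j+4\Delta_0^d .$$
By induction, $b_j\le16d\,\Delta_0^d$ for all $j$.

*Step 3: a tail bound.* Let $0\le k\le l$, $j=l-k$ and $\delta=\delta_j/(k+1)$. Consider the level-$l$ cells of diameter at least $\rho_j$. Their ancestors also have diameter at least $\rho_j$. Applying (5) over $k$ levels, the sum of $\Phi_\delta/G$ over these cells is at most
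$$\Big(1+\frac1{4d(k+1)}\Big)^kb_j\le32d\,\Delta_0^d.$$
Each of them has $\Phi_\delta\ge\delta^d$. So, with $Z=2^{l/d}\Delta(A_l)/\Delta_0$,
$$\mathbb E\Big[\frac{\mathbf 1\{Z\ge2^{k/d}\}}{G(A_l)}\Big]\le32d\Big(\frac{32d^2(k+1)}c\Big)^d2^{-k}.\tag{6}$$
This also holds for $k>l$, where the event is empty.

In case (a), take $k=\lfloor d\log y\rfloor$ for $y\ge1$. Using $\log(2y)=O(y^{1/6})$, we obtain $\mathbb P(Z\ge y)\le(Qy^{-5/6})^d$ with $1\le Q=O(d^3/c)$. For $d\ge3$, integration gives $\mathbb EZ^2\le5Q^{12/5}$. This proves (a).

*Step 4: the effect of curvature.* In case (b), let $n_i$ be the number of levels at which the path has diameter in $(2^{-i-1}r_0,2^{-i}r_0]$. The cuts at those levels have range at least $c2^{-i-1}r_0$.

By (2), a subset of $M$ of diameter at most $s\le r_0$ lies within $s^2/2$ of a $d$-flat. It can therefore be covered by $N_1(d,c)$ sets of diameter less than $cs/4$. Apply Lemma 3 at the first cell of diameter at most $2^{-i}r_0$. Conditionally on the path up to that cell, it gives $\mathbb E\,2^{n_i/2}\le C_1(d,c)$.

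The choice of $r_0$ ensures that
$$G(A_l)^\nu\le\exp\Big(\frac13\sum_{i\ge0}2^{-i}n_i\Big)\le\prod_{i\ge0}\big(2^{n_i/2}\big)^{2^{-i}}.$$
Successive conditioning and Jensen's inequality give $\mathbb E\,G(A_l)^\nu\le C_1^2$. Splitting according to whether $G(A_l)>2^{k/\nu}$, and using (6),
$$\mathbb P(Z\ge2^{k/d})\le C_1^2\,2^{-k}+C(d,c)\,(k+1)^d\,2^{-k(1-1/\nu)}.$$
As $1-1/\nu>p/d$, it follows that $\mathbb EZ^p\le C_2(d,c,p)$.

*Step 5: the whole tree.* Now count levels from the root, and let $\tau$ be the first level with diameter at most $r_0$. The earlier cuts have range at least $cr_0$. Lemma 3 gives $\mathbb P(\tau\ge k)\le(k+1)^N2^{-k}$ with $N=N(d,c,p,V)$. Applying Step 4 below $A_\tau$,
$$\mathbb E\,\Delta(A_l)^p\le C_2\,r_0^p\,2^{-pl/d}\,\mathbb E\,2^{p\tau/d}+\operatorname{diam}(M)^p\,\mathbb P(\tau>l).$$
Since $p<d$, both terms are at most a constant times $2^{-pl/d}$. □

The moment bound cannot hold for $p>d$. On a line, put masses $\frac13$ and $\frac23$ on two separated intervals. At every level one cell straddles the gap, and it alone contributes order $2^{-l}$ to every moment.

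For $d\ge3$, Theorem 3 has direct statistical consequences. The $N=2^l$ cell means form a quantizer with squared error $O(N^{-2/d})$. For regression, take $n$ design points on $M$, with $n$ a power of 2 and ties broken without dividing points. Suppose the responses are a 1-Lipschitz function plus independent centered noise of variance at most 1. Cell averages then have mean squared error at most $\Delta^2(\mathbf A_l)+2^l/n$ at the design points. At the best level this is $O(n^{-2/(d+2)})$, the usual minimax order in dimension $d$ [Sto82].

### 4.4 AXIS PARALLEL SPLITTING RULES

Theorem 3 applies to the $k$-d tree with $c=D^{-1/2}$. On flats, a change of norm removes most of the dependence on $D$.

**Corollary 4.** *If $X$ lies in a $d$-flat with $d\ge3$, the $k$-d tree satisfies*
$$\Delta(\mathbf A_l)\le Cd^7\sqrt D\;2^{-l/d}\,\Delta(X).$$

*Proof.* By John's theorem, the direction space of the flat has a Euclidean norm with $\|x\|_\infty\le\|x\|_J\le\sqrt d\,\|x\|_\infty$. Each coordinate is a linear functional of $J$-norm at most 1. The range of the chosen coordinate is the $\ell_\infty$ diameter of the data in the cell. So the tree is $d^{-1/2}$-wide for $\|\cdot\|_J$. Apply Theorem 3(a), and use $D^{-1/2}\|x\|\le\|x\|_J\le\sqrt d\,\|x\|$. □

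Thus on flats the ambient dimension costs only $O(d\log D)$ extra levels in total.

Because the $k$-d tree uses finitely many directions, its asymptotic slope does not need flatness at all. The next bound is a version, for the spread rule, of the packing lemma of Dickerson, Duncan and Goodrich [DDG00] for trees that cut the longest side of a box.

**Proposition 5.** *If $X$ is covered by $N$ closed axis-parallel cubes of side $\delta$, the $k$-d tree satisfies*
$$\mathbb P\big(\Delta(A_l)>\sqrt D\,\delta\big)\le N\,(l+1)^{2D}\,2^{-l}.$$
*If $X$ has covering dimension $d$, then $\limsup_l\frac1l\log\Delta(A_l)\le-1/d$ almost surely.*

*Proof.* Fix a cube $Q$. For each cell, count how many of the $2D$ inequalities defining $Q$ are violated by some of its data. This number never increases down the tree.

Suppose a cell has $\ell_\infty$ diameter above $\delta$ and both its children have data in $Q$. Then the cutting hyperplane meets $Q$, and the data of the cell extend beyond $Q$ on at least one side in the cut coordinate. The child on the opposite side has a strictly smaller count. Designate one such child.

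A level-$l$ cell that has data in $Q$ and $\ell_\infty$ diameter above $\delta$ is determined by the levels at which its path enters a designated child. There are at most $2D$ such levels, so there are at most $(l+1)^{2D}$ such cells. Summing over $Q$ proves the first claim. The second follows from the Borel–Cantelli lemma with $\delta=2^{-(1-\eta)l/d}$, for each $\eta>0$. □

## 5 LIMITS OF ADAPTIVITY

### 5.1 A SLOW START FOR THE $k$-D TREE

The constant in Theorem 3(b) can be very large. For the $k$-d tree it depends on $D$ through $c$, and some such dependence is unavoidable. The example below also settles the question of [VKD09] for this tree: low covariance dimension does not guarantee a rate of decrease per level that is independent of $D$.

**Proposition 6.** *For $1\le n\le D/2$ there is a finitely supported measure on $\mathbb R^D$ with the following properties.*

*(i) Every measure on its support has covariance dimension $(1,O(n^2/D))$.*

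*(ii) Its support lies on the graph of a smooth function over a segment of length 2, with $C^2$ norm $O(n^2/\sqrt D)$.*

*(iii) The $k$-d tree has $\Delta_a(\mathbf A_n)\ge0.8\,\Delta_a(\mathbf A_0)$.*

Thus the tree can stall for order $\sqrt{\epsilon D}$ levels when every cell has covariance dimension $(1,\epsilon)$, and for order $D^{1/4}$ levels on a curve of bounded length and curvature.

*Proof.* Let $h=(D-n)^{-1/2}$ and $u=(h,\dots,h)\in\mathbb R^{D-n}$. Let $S=\{1,\dots,100\cdot2^n\}^n$, and fix an injection $\iota:S\to[0,1]$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $e_0=e_{n+1}=0$. For $0\le j\le n+1$ and $s\in S$, define
$$x_{j,s}=\Big(\big(\tfrac j{n+1}+\xi\,\iota(s)\big)u,\ \ 2he_j+\xi's\Big),$$
where first $\xi>0$ and then $\xi'>0$ are taken sufficiently small. Draw $s$ uniformly. Independently, let $j$ be $0$ or $n+1$ with probability $0.49$ each, and uniform on $\{1,\dots,n\}$ otherwise.

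As a function of the position along $u$, the term $2he_j$ is interpolated by disjoint flat-topped smooth bumps of height $2h$ and width of order $1/n$. The term $\xi's$ is interpolated by $\xi'$ times a fixed smooth function. The sum has slope $O(hn)$ and second derivative $O(hn^2)$, which proves (ii). The slope bound holds for every pair of data points. So under any measure on them, the variance orthogonal to $(u,0)$ is $O(h^2n^2)$ times the variance along it. This proves (i).

Call $s$ *clean* if no cut in the first $n$ levels has threshold $\xi's_i$ on the $i$th of the last $n$ coordinates, for any $i$. There are fewer than $2^n$ cuts, so at least 99% of the $s$ are clean.

For clean $s$, follow $x_{0,s}$ down the first $n$ levels. We claim that its cell retains $x_{n+1,s}$, and also every $x_{j,s}$ whose bump coordinate has not yet been cut on this path. Before level $n$ some such $j$ remains. Its coordinate has spread at least $2h$, which exceeds the spread of each of the first $D-n$ coordinates. The cut therefore uses one of the last $n$ coordinates, say the $i$th. All the listed points other than $x_{i,s}$ have value $\xi's_i$ there, so they stay together. This proves the claim.

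The points $x_{0,s}$ and $x_{n+1,s}$ have equal mass and are at distance 1. Hence $\Delta_a^2(\mathbf A_n)\ge2\cdot0.98\cdot0.99/4>0.48$. On the other hand, $\Delta_a^2(\mathbf A_0)\le2(\frac14+0.08h^2)+o(1)<0.7$ as $\xi,\xi'\to0$. This proves (iii). □

### 5.2 MEAN SQUARE DIAMETER FOR THE PD TREE

Theorems 1 and 2 concern typical cells. They cannot be strengthened to the mean-square bound of Theorem 3.

**Proposition 7.** *For every $d\ge2$ there are arbitrarily large $l$, each with a measure on $[0,2]^d$ for which the PD tree has $\Delta_a(\mathbf A_l)\ge\frac16\,2^{-l/(d+1)}$.*

*Proof.* Let $\theta=2^{-k}$ with $k$ large. Take the first $d-1$ coordinates uniform on a box with sides $2^{-i/(d-1)}$, $0\le i\le d-2$. Independently, take the last coordinate uniform on $[0,\xi]$ with probability $1-\theta$, and uniform on $[1,1+\xi]$ with probability $\theta$. Choose $\xi$ small, and so as to avoid ties for the top eigenvalue in what follows.

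All cells are product measures, so the tree cuts the coordinate of largest variance. At first it halves the longest side of the box, which has length $2^{-t/(d-1)}$ at level $t$. This continues until $2^{-2t/(d-1)}/12$ falls below the variance of the last coordinate, which is at most $\theta$. At that point $t\ge(d-1)(k-4)/2$.

Each cell is then cut in the last coordinate. The median lies in the lower layer, so the whole upper layer goes to one child, where its share doubles. The last coordinate is still the principal direction of that child.

After $k-1$ such cuts, the cells containing the upper layer have total mass $2\theta$ and variance at least $\frac14-O(\xi)$. So $\Delta_a^2(\mathbf A_l)\ge\theta/2$ at level $l=t+k-1\ge(d+1)(k-4)/2$. This gives $\Delta_a^2(\mathbf A_l)\ge2^{-2l/(d+1)}/32$. □

For $d\ge3$, the worst-case average diameter of the plain PD tree therefore decays with a strictly worse exponent than that of the $k$-d tree. This is the reverse of the ordering suggested by the upper bounds of [VKD09], whose PD tree has additional splits for outliers. The example says nothing about that modified tree, and we have not determined the exact mean-square exponent of the plain one.
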